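# The Price of Fairness in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical clustering is fair if every cluster contains each protected group in nearly its overall proportion. We determine how much this requirement can increase Dasgupta's cost on $n$ points. For two or more disjoint groups with fixed shares and a fixed tolerance, the worst-case factor is $\Theta(\log\log n)$. The best earlier bound was polylogarithmic. More generally, for $m$ possibly overlapping groups of share at least $p$ and relative tolerance $\varepsilon$, we make any hierarchy fair at expected cost factor $O\big(\frac{\log m}{\varepsilon^2p}\log\log n\big)$. This is optimal in all four parameters once $m$ is at least a fixed polynomial in $1/(\varepsilon p)$ and $n$ is large. For exact fairness with $m$ equal groups, the factor is $\Theta(\sqrt{mn})$.

## 1 Introduction

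Clustering algorithms increasingly decide how people, and the information shown to them, are grouped. When similarity is correlated with a protected attribute, the clusters they produce can be segregated. Fair clustering guards against this by asking each cluster to resemble the whole population (Chierichetti et al., 2017).

Many groupings have several levels. Suppose a university divides its students into cohorts, cohorts into sections, and sections into study teams. Students with similar interests should stay together as long as possible, yet every unit should reflect the student body. This is a hierarchical clustering problem with a fairness constraint on every cluster. The standard measure of quality is the cost of Dasgupta (2016). The *price of fairness* is the worst-case ratio between the optimal costs with and without the constraint.

Ahmadian et al. (2020) obtained a ratio of $O(n^{5/6}\log^{5/4}n)$ for two groups. Allowing slack in the proportions, Knittel et al. (2023a, 2023b) obtained $O(n^{\delta}\operatorname{polylog}n)$ for any constant $\delta>0$, and then $O(\log^2n)$. All three guarantees are proved against the unconstrained optimum, so they are upper bounds on the price. They leave open how large the price is and, as far as we know, whether it grows with $n$ at all. We answer both questions.

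### 1.1 Our Contribution

**Conceptual Contribution.** The price is a product of two factors. The first is the size of a representative sample, since a fair cluster may have to draw on that many unrelated parts of the data. The second, $\log\log n$, is arithmetic. One part may split naturally in halves and another in thirds, and keeping the two in proportion at every scale forces many fine cuts.

**Theoretical Contributions.**

- Our algorithm DEAL makes any hierarchy $\varepsilon$-fair at expected cost factor $O\big(\frac{\log m}{\varepsilon^2p}\log\log n\big)$ (Theorem 2). It never reads the similarities, and its output is fair on every run.
- For every partition into $m\ge2$ groups with fixed shares, the price is $\Omega(m\log\log n)$ (Corollary 8). For overlapping groups, the guarantee of DEAL is optimal up to an absolute constant in the range stated in Theorem 9. These lower bounds need no complexity assumption.
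- For $m$ equal groups, exact fairness has price $\Theta(\sqrt{mn})$. For every tolerance, we determine the price within a factor $O(\log n)$ (Theorem 10).

## 2 Related Work

**Flat clustering:** Chierichetti et al. (2017) introduced balance for two groups. Bera et al. (2019) allow upper and lower bounds on the shares of many overlapping groups. Gupta et al. (2021) require each cluster to receive a fixed fraction $\tau$ of each group and observe that such quotas imply balance. Lemma 1 is a two-sided form of their observation.

**Hierarchical clustering:** Without fairness, Charikar and Chatziafratis (2017) give an $O(\sqrt{\log n})$-approximation for Dasgupta's cost. We use their decomposition of the cost by cluster size. The closest work to ours is by Knittel et al. (2023a, 2023b), who rebalance a given tree and then fold subtrees together. Their $O(\log^2n)$ bound assumes a constant number of groups of linear size. Its general form has a term exponential in the number of groups, and the guaranteed shares loosen at every level. We keep their order of operations but carry out both steps differently. Our first step uses random cuts in the manner of shifted dissections (Arora, 1998).

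**Lower bounds:** Our main lower bound is a quantitative, average-case relative of the proofs that certain Cantor sets of equal dimension are not Lipschitz equivalent (Cooper and Pignataro, 1988; Falconer and Marsh, 1992). Those proofs also show that a ratio of measures stabilizes and then find an arithmetic obstruction. Klein and Young (2015) prove a support lower bound of order $\log m/(\varepsilon^2p)$ for random packing and covering programs. We need a bound of the same kind and prove it directly.

## 3 Preliminaries

Let $V$ be a set of $n\ge16$ points with similarities $w(x,y)\ge0$ on unordered pairs. Logarithms are in base 2 unless indicated otherwise. A *hierarchy* $H$ is a laminar family of nonempty subsets of $V$, called clusters, that contains $V$ and all singletons. For $x\ne y$, let $H[x,y]$ be the smallest cluster containing both points.

**Definition 1 (Cost).** The cost of $H$ is $\operatorname{cost}(H)=\sum_{\{x,y\}}w(x,y)\,|H[x,y]|$. Its minimum over all hierarchies is $\mathrm{OPT}(w)$.

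The protected groups are nonempty sets $V_1,\dots,V_m\subseteq V$, with $m\ge2$. They may overlap unless we say otherwise. Their shares are $p_\ell=|V_\ell|/n$, all at least $p$. We also put $V_0=V$.

**Definition 2 (Fairness).** For $\varepsilon\in[0,1]$, a set $C$ is *$\varepsilon$-fair* if
$$(1-\varepsilon)p_\ell|C|\le|C\cap V_\ell|\le(1+\varepsilon)p_\ell|C|\quad\text{for all }\ell.$$
A hierarchy is $\varepsilon$-fair if all its non-singleton clusters are $\varepsilon$-fair, and every cluster with a singleton child has only singleton children.

This is the definition of Knittel et al. (2023b), with bounds centered on the true shares. Our algorithms meet the condition on singleton children, and our lower bounds hold without it.

**Definition 3 (Price of Fairness).** For given groups, $\mathrm{PoF}_\varepsilon$ is the supremum over $w\neq0$ of $\min\{\operatorname{cost}(H):H\text{ is }\varepsilon\text{-fair}\}/\mathrm{OPT}(w)$.

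A random hierarchy $H$ has *stretch* $\gamma$ with respect to $T$ if $\mathbb E|H[x,y]|\le\gamma|T[x,y]|$ for all $x\neq y$. In that case $\mathbb E\operatorname{cost}(H)\le\gamma\operatorname{cost}(T)$ for every $w$. So an algorithm that makes every $T$ fair with stretch $\gamma$ proves $\mathrm{PoF}_\varepsilon\le\gamma$.

We enforce fairness by controlling the count of each group.

**Lemma 1.** *If for some $\tau>0$ we have $\big||C\cap V_\ell|-\tau|V_\ell|\big|\le\frac\varepsilon3\tau|V_\ell|$ for $\ell=0,\dots,m$, then $C$ is $\varepsilon$-fair.*

*Proof.* The ratio $|C\cap V_\ell|/(p_\ell|C|)$ lies between $\frac{1-\varepsilon/3}{1+\varepsilon/3}\ge1-\varepsilon$ and $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. ∎

Given an input hierarchy $T$, order the points so that every cluster is an interval. The *$\sigma$-atoms* of $X\subseteq V$ are the nonempty sets $A\cap X$, where $A$ ranges over the maximal clusters of $T$ of size at most $\max\{1,\sigma\}$. Two points $x,y\in X$ lie in the same atom if $|T[x,y]|\le\sigma$. Otherwise, by laminarity, both of their atoms lie inside $T[x,y]$.

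## 4 Dealing Algorithm for Fair Hierarchies (DEAL)

DEAL first places the points in a complete binary tree $D$ of height $h=\lceil\log n\rceil+1$. Each node holds a set of points, possibly empty, which its two children partition. Let $\eta=1/(32h)$.

> **Algorithm 1: Rebalance$(T)$**
>
> The root holds $V$. From the top down, for each node of height $u\ge1$ holding a set $X$:
> 1. Arrange $X$ in order around a circle. Choose a uniformly random arc of $\lfloor|X|/2\rfloor$ points.
> 2. Send each $(\eta2^u)$-atom of $X$ to the left child if its first point is on the arc, and to the right child otherwise.

For a node $I$ of height $u$, let $\mu_\ell(I)=|I\cap V_\ell|/2^u$. This is the average of the values at its two children. The value at the root is $\bar\mu_\ell=|V_\ell|/2^h\ge p/4$.

A *bundle* $\mathcal B$ is a set of nodes of equal height. Let $\theta_\ell(\mathcal B)$ be the average of $\mu_\ell$ over its nodes. DEAL splits a bundle by dealing one child of every node to each of two new bundles. If the densities would move too far, it discards the split and starts a new *stage*, with more nodes and a smaller allowance.

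Let $K_0$ be the least power of two that is at least $7000\ln(16(m+1))/(\varepsilon^2p)$. Stage $a\ge0$ has bundles of $K_a=4^aK_0$ nodes and allowance $\Delta_a=2^{-a}\varepsilon/6$.

> **Algorithm 2: Deal$(\mathcal B,a,\theta^*)$**
>
> 1. Make the set of points held by $\mathcal B$ a cluster of $H$.
> 2. If $\mathcal B$ has height at most 1, add its points as singletons and return.
> 3. For each node of $\mathcal B$, use an independent fair coin to give one child to $\mathcal B'$ and the other to $\mathcal B''$.
> 4. If $\theta_\ell(\mathcal B')$ and $\theta_\ell(\mathcal B'')$ are within $\Delta_a\bar\mu_\ell$ of $\theta^*_\ell$ for all $\ell=0,\dots,m$, call Deal$(\mathcal B',a,\theta^*)$ and Deal$(\mathcal B'',a,\theta^*)$.
> 5. Otherwise let $\mathcal B^+$ consist of all grandchildren of the nodes of $\mathcal B$, and call Deal$(\mathcal B^+,a+1,\theta(\mathcal B))$.

The first call uses all $K_0$ nodes of depth $\log K_0$, with $a=0$ and $\theta^*=\bar\mu$. If $K_0>2^h$, we instead output $V$ and the singletons. That hierarchy is fair and has stretch at most $K_0$, so we disregard this case below.

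## 5 Theoretical Results

### 5.1 Guarantees for DEAL

**Theorem 2.** *Let $\varepsilon\in(0,1]$. For every hierarchy $T$, DEAL runs in time $O(n\log n+mn)$, always returns an $\varepsilon$-fair hierarchy, and has stretch*
$$68K_0\log(16h)=O\Big(\frac{\log m}{\varepsilon^2p}\log\log n\Big).$$

We analyze the two steps in turn. Let $u(x,y)$ be the height of the lowest node of $D$ that holds both $x$ and $y$.

**Lemma 3.** *Every node of height $u$ holds at most $2^u$ points. Moreover, $\mathbb E\,2^{u(x,y)}\le17\log(16h)\,|T[x,y]|$ for all $x\neq y$.*

*Proof.* The occupancy $|X|/2^u$ lies in $(1/4,1/2]$ at the root. Suppose $\eta2^u\ge1$. At most two atoms straddle the ends of the arc, so each child has size within $\frac12+2(\eta2^u-1)\le2\eta2^u$ of $|X|/2$. The occupancy therefore changes by at most $4\eta$ per level, and stays in $[1/8,5/8]$ through all such splits.

Once $\eta2^u<1$, the atoms are singletons and the children have sizes $\lfloor|X|/2\rfloor$ and $\lceil|X|/2\rceil$. Hence $|X|\le2^u$ at every height, and $|X|\ge2^u/8$ for $u\ge3$.

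Let $s=|T[x,y]|$. Condition on a node of height $u\ge4$ holding a set $X$ that contains $x$ and $y$. If $s\le\eta2^u$, they stay together. Otherwise the first points of their atoms lie in $T[x,y]\cap X$, an interval of at most $s$ points. They are separated only if an end of the arc falls inside this interval, which has probability at most $2s/|X|\le16s/2^u$. Therefore
$$\mathbb E\,2^{u(x,y)}\le4s+\sum_{u:\,4s<2^u<s/\eta}16s\le4s+16s\log(16h)\le17s\log(16h).\qquad∎$$

In particular, $\mu_\ell(I)\in[0,1]$ for every node, and $\mu_\ell(I)\in\{0,1\}$ at the leaves.

**Lemma 4.** *Fix $D$. Every bundle passed to Algorithm 2 satisfies $|\theta_\ell-\bar\mu_\ell|\le\frac\varepsilon3\bar\mu_\ell$ for all $\ell$. For each point $x$, the number $K^*$ of nodes in the last bundle holding $x$ satisfies $\mathbb EK^*\le2K_0$.*

*Proof.* Line 5 does not change $\theta$, and stage $a$ moves $\theta_\ell$ by at most $\Delta_a\bar\mu_\ell$. The first claim follows from $\sum_a\Delta_a=\varepsilon/3$.

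Follow the bundles holding $x$, and condition on the history up to the start of stage $a$. Write $K=K_a$ and $\Delta=\Delta_a$. Imagine that line 3 is repeated without any test until height 0, always following $x$. This process agrees with the algorithm until the stage ends.

In this process, each of the $K-1$ nodes not holding $x$ descends along an independent uniformly random path. Fix $\ell$, and let $Z_t$ be the total change in $\mu_\ell$ over these nodes after $t$ steps. Then $Z_t$ is a martingale. Its final value is a sum of independent centered Bernoulli variables, of total variance at most $v=K\theta^*_\ell\le\frac43K\bar\mu_\ell$. Bernstein's moment generating function bound and Doob's maximal inequality give
$$\Pr\big[\max_t|Z_t|\ge z\big]\le2\exp\Big(-\frac{z^2}{2v+2z/3}\Big).\tag{1}$$

The value of $\mu_\ell$ at the node holding $x$ always stays within 1 of its initial value. So the bundles holding $x$ satisfy $K|\theta_\ell-\theta^*_\ell|\le\max_t|Z_t|+1$. Since $\theta(\mathcal B'')=2\theta(\mathcal B)-\theta(\mathcal B')$, their siblings satisfy three times this bound.

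Our parameters give
$$K\Delta\bar\mu_\ell\ge K\Delta^2\bar\mu_\ell\ge K_0\varepsilon^2p/144\ge48\ln(16(m+1)).$$
Thus the test can fail for group $\ell$ only if $\max_t|Z_t|\ge K\Delta\bar\mu_\ell/3-1\ge K\Delta\bar\mu_\ell/4$. By (1), this has probability at most $2\exp(-K\Delta^2\bar\mu_\ell/48)\le1/(8(m+1))$.

By a union bound, $x$ enters the next stage with probability at most $1/8$. Hence $\mathbb EK^*\le\sum_a4^aK_0\cdot8^{-a}=2K_0$. ∎

*Proof of Theorem 2.* **Fairness:** A bundle of $K$ nodes of height $u$ holds $K2^u\theta_\ell$ points of $V_\ell$. By Lemma 4, Lemma 1 applies with $\tau=K2^{u-h}$. Each bundle holds at least $K/6\ge2$ points, so singletons arise only in line 2.

**Stretch:** Fix $D$ and let $u=u(x,y)\ge1$. If the first bundle has height less than $u$, then $n\le K_02^u$. Otherwise take the last bundle holding $x$ whose height is at least $u$. It also holds $y$. Its height is at most $u+1$, because each call lowers the height by at most two and the final height is at most one. In both cases $|H[x,y]|\le K^*2^{u+1}$. Lemma 4 and then Lemma 3 give the stated stretch.

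**Running time:** Consecutive points of $X$ share an atom exactly when their smallest common cluster is small enough. With constant-time lowest common ancestor queries, Algorithm 1 takes $O(n)$ time per level. Each of the $O(n)$ nodes of $D$ occurs in at most one call of Algorithm 2, where it takes $O(m)$ time. ∎

For fixed $m$, $p$ and $\varepsilon$, DEAL therefore turns any $\alpha$-approximation for Dasgupta's cost into a fair $O(\alpha\log\log n)$-approximation in expectation.

### 5.2 Tightness of the guarantee

Suppose $V$ is partitioned into $r$ *cells*, and each cell $U$ has a *base* $q(U)\in\{2,3\}$. For an integer $K\ge1$ and $\delta\in(0,1)$, call a set $C$ *$(K,\delta)$-spread* if, for each base, at least $K$ cells $U$ of that base satisfy $|C\cap U|\ge\delta|C|$.

**Proposition 5.** *There is an absolute constant $c_0>0$ such that the following holds for all $n\ge n_0(r,\delta)$. There are similarities $w\ne0$ for which every hierarchy whose non-singleton clusters are $(K,\delta)$-spread has cost at least $c_0K\log\log n\cdot\mathrm{OPT}(w)$.*

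*Proof.* Write $\|z\|$ for the distance from $z$ to the nearest integer. By Baker's theorem on linear forms in logarithms (Baker, 1975, Theorem 3.1), there is an absolute constant $\kappa\ge1$ with
$$\|u\log_32\|\ge(2u)^{-\kappa}\quad\text{for all integers }u\ge1.\tag{2}$$
Fix $c\in(0,1/18]$ with $9c+\operatorname{Ent}(9c)\le1/(4\kappa)$, where $\operatorname{Ent}$ is the binary entropy. Put
$$L=\lfloor\tfrac13\log n\rfloor,\qquad j=\lfloor\tfrac14\log L\rfloor,\qquad W=\lfloor2^{j/\kappa}/4\rfloor.$$
Throughout, $n$ is large, and $o(\cdot)$ refers to $n\to\infty$ with $r$ and $\delta$ fixed. We may assume $K\le r$.

**The instance:** In a cell of base $q$, leave fewer than $q^{L+1}$ points *unused*. Make the rest the leaves of complete $q$-ary trees of height $L+1$. For every node of height $i\ge1$, add $q^{-2i}$ to the similarity of each pair of points below it.

In the hierarchy formed by these trees and $V$, the weight added for such a node costs at most $q^i/2$. Hence
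$$\mathrm{OPT}(w)\le(L+1)n/2\le Ln.\tag{3}$$

Let $\operatorname{cut}(C)$ be the total similarity between $C$ and its complement. Define $\psi_q(z)=\sum_{i=1}^{L+1}\|z/q^i\|$.

**Claim 6.** *If $1\le|C|\le2^L$ and $C$ contains no unused point, then*
$$\operatorname{cut}(C)\ge\tfrac12\sum_U\psi_{q(U)}(|C\cap U|)\ge\tfrac1{12}.$$

*Proof.* A node with a fraction $f$ of its points in $C$ contributes $f(1-f)\ge\|f\|/2$ to the cut. Over the nodes of height $i$ in $U$, these fractions sum to $|C\cap U|/q^i$. Subadditivity of $\|\cdot\|$ gives the first inequality.

For the second, take a cell with $z=|C\cap U|\ge1$ and the least $i$ with $z\le q^i/2$. Then $1\le i\le L+1$ and $z/q^i\in(1/6,1/2]$. ∎

**Claim 7.** *For $q\in\{2,3\}$ there is a set $A_q\subset[1,q)$ of size at most $3\cdot2^{j/(4\kappa)}$ with the following property. If $z$ is an integer with $q^j\le z\le2^L$ and $\psi_q(z)\le cj$, then for some $a\in A_q$,*
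$$0\le\ln z-\lfloor\log_qz\rfloor\ln q-\ln a\le2^{-j}.$$

*Proof.* Write $z$ in base $q$. If the digits of $q^{i-1}$ and $q^{i-2}$ differ, then $\|z/q^i\|\ge q^{-2}\ge1/9$. So the leading $j+1$ digits form a string with at most $9cj$ changes between neighbors. There are at most $3\cdot2^{(9c+\operatorname{Ent}(9c))j}$ such strings. Read each one as a number in $[1,q)$ to obtain $A_q$. ∎

**The cost as a sum over scales:** Let $H$ be a hierarchy as in the statement. Let $\mathcal P_t$ be the partition of $V$ into the maximal clusters of $H$ of size at most $2^t$. Choose $x\in V$ uniformly, let $C_t$ be its part in $\mathcal P_t$, and put
$$Y_t=2^t\operatorname{cut}(C_t)/|C_t|.$$

The total similarity crossing $\mathcal P_t$ is $\frac n2\mathbb E[\operatorname{cut}(C_t)/|C_t|]$. A pair whose smallest common cluster has size $s$ crosses $\mathcal P_t$ exactly when $2^t<s$, and $\sum_{t\ge0:\,2^t<s}2^t\le2s$. Therefore
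$$\operatorname{cost}(H)\ge\frac n4\sum_{L/2<t\le L}\mathbb EY_t.\tag{4}$$

Call a scale $t\in(L/2,L]$ *cheap* for $x$ if $Y_t<cKj/2$. We show that the expected number of cheap scales is $o(L)$. The probability that $C_L$ contains an unused point is at most $r3^{L+1}2^L/n=o(1)$, so such $x$ contribute $o(L)$.

**Most scales are steady:** Let $\rho_t(U)=|C_t\cap U|/|C_t|$. As $t$ decreases, the vectors $\rho_t$ form a martingale in the probability simplex. Martingale increments are orthogonal, so
$$\sum_t\sum_U\mathbb E\big(\rho_t(U)-\rho_{t+1}(U)\big)^2\le1.$$

Divide the scales in $(L/2,L]$ into $O(L/W)$ windows of at most $W$ consecutive integers. Let $t^*$ be the largest scale in the window of $t$. Call $t$ *steady* for $x$ if $|\rho_t(U)-\rho_{t^*}(U)|\le2^{-j}$ for every cell $U$.

By orthogonality again, $\sum_t\sum_U\mathbb E(\rho_t(U)-\rho_{t^*}(U))^2\le W$, since each increment is counted at most $W$ times. By Markov's inequality, the expected number of unsteady scales is at most $W4^j\le8^j\le L^{3/4}$.

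**Few steady scales are cheap:** Fix a window, and fix $x$ such that $C_L$ contains no unused point. Let $t$ be a cheap, steady scale in this window.

Claim 6 gives $|C_t|>2^t/(Kj)>1$, so $C_t$ is spread. Since $|C_t|\le2^t$, it also gives $\sum_U\psi_{q(U)}(|C_t\cap U|)<cKj$. By averaging, there are cells $U$ of base 2 and $U'$ of base 3 whose counts $z=|C_t\cap U|$ and $z'=|C_t\cap U'|$ satisfy
$$z,z'\ge\delta|C_t|\ge3^j,\qquad\psi_2(z)\le cj,\qquad\psi_3(z')\le cj.$$
Let $a\in A_2$ and $a'\in A_3$ be given by Claim 7, and let $e=\lfloor\log z\rfloor$. From $\delta2^t/(Kj)\le z\le2^t$ we get $t-j\le e\le t$.

We have $z/z'=\rho_t(U)/\rho_t(U')$, and both shares are at least $\delta$. By steadiness, replacing $t$ with $t^*$ changes the natural logarithm of each share by at most $2\cdot2^{-j}/\delta$. Combining this with Claim 7 and dividing by $\ln3$ gives
$$\Big\|\,e\log_32-\log_3\frac{a'\rho_{t^*}(U)}{a\,\rho_{t^*}(U')}\Big\|\le\frac5\delta\,2^{-j}.\tag{5}$$

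For each choice of $(U,U',a,a')$, inequality (5) confines $e\log_32$ modulo 1 to a fixed arc of length $10\cdot2^{-j}/\delta$. The values of $e$ arising in the window differ by at most $W+j\le2W$. By (2), distinct values give points at distance at least $(4W)^{-\kappa}\ge2^{-j}$ modulo 1.

So each arc admits at most $11/\delta$ values of $e$, and each $e$ arises from at most $j+1$ scales. The number of cheap, steady scales in the window is therefore at most
$$r^2\cdot9\cdot2^{j/(2\kappa)}\cdot\frac{11}\delta\,(j+1)=o(W).$$

**Conclusion:** The expected number of cheap scales is $o(L)$, so in expectation at least $L/3$ scales are not cheap. By (3) and (4),
$$\operatorname{cost}(H)\ge\frac n4\cdot\frac L3\cdot\frac{cKj}2\ge\frac{cKj}{24}\,\mathrm{OPT}(w).$$
Since $j\ge\frac15\log\log n$ for large $n$, we may take $c_0=c/120$. ∎

**Corollary 8.** *Fix $m\ge2$, $p>0$ and $\varepsilon\in(0,1)$. For large $n$, every partition of $V$ into $m$ groups of share at least $p$ has $\mathrm{PoF}_\varepsilon\ge c_0\lfloor m/2\rfloor\log\log n$. In particular, $\mathrm{PoF}_\varepsilon=\Theta(\log\log n)$.*

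*Proof.* Use the groups as cells, with at least $\lfloor m/2\rfloor$ of each base. Every fair set is $(\lfloor m/2\rfloor,(1-\varepsilon)p)$-spread. Apply Proposition 5 and Theorem 2. ∎

With overlapping groups, the remaining factors in Theorem 2 are necessary as well.

**Theorem 9.** *Let $0<\varepsilon\le1/30$, $0<p\le1/4$ and $m\ge\varepsilon^{-16}p^{-2}$. There is an integer $r$ such that, for all large multiples $n$ of $r$, some family of at most $m$ groups of share at least $p$ has*
$$\mathrm{PoF}_\varepsilon=\Omega\Big(\frac{\log m}{\varepsilon^2p}\log\log n\Big).$$
*The implied constant is absolute.*

*Proof.* Put
$$P=2\lfloor1/(4p)\rfloor,\qquad d=\lfloor\tfrac12\log m\rfloor,\qquad k=\lfloor1/(900\varepsilon^2)\rfloor,\qquad r=Pdk.$$
Then $r=\Omega(\log m/(\varepsilon^2p))$. Divide $V$ into $P$ equal parts. Divide each part into $dk$ equal cells, arranged in $d$ rows and $k$ columns. Give base 2 to the cells in half of the parts and base 3 to the rest.

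Let $\mathcal F$ be a multiset of at most $(2k)^4$ vectors in $\{\pm1\}^k$ whose coordinates are uniform and 4-wise independent. Polynomials of degree at most 3 over a binary field of size between $\max\{k,2\}$ and $2k$ give such a multiset.

Each part $Q$ is a group. In addition, for each $\sigma\in\mathcal F$ and $\xi\in\{\pm1\}^d$, split the cells $(b,i)$ of $Q$ by the sign of $\xi_b\sigma_i$, and make a side of largest size a group. Every group has share at least $1/(2P)\ge p$. The number of groups is at most $P(1+(2k)^42^d)\le\varepsilon^{-8}p^{-1}2^d\le m$.

Let $C$ be a nonempty fair set, and fix a part $Q$. Let $z_{b,i}$ be the fraction of $C$ in cell $(b,i)$, minus $1/r$. For each group $S\subseteq Q$, fairness bounds the sum $z(S)$ over its cells by $|z(S)|\le\varepsilon dk/r$. For the group $S$ defined by $\sigma$ and $\xi$, it follows that
$$\Big|\sum_{b,i}\xi_b\sigma_iz_{b,i}\Big|=|2z(S)-z(Q)|\le3\varepsilon dk/r.$$

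Let $X_b=\sum_i\sigma_iz_{b,i}$. Maximizing over $\xi$ gives $\sum_b|X_b|\le3\varepsilon dk/r$ for every $\sigma$. For uniform $\sigma\in\mathcal F$, we have $\mathbb EX_b^2=\sum_iz_{b,i}^2$ and $\mathbb EX_b^4\le3(\mathbb EX_b^2)^2$. Hölder's inequality then gives $\mathbb E|X_b|\ge(\mathbb EX_b^2/3)^{1/2}$, as in Berger (1997). Thus
$$\sum_b\Big(\sum_iz_{b,i}^2\Big)^{1/2}\le3\sqrt3\,\varepsilon dk/r.$$

Call a row bad if at least $k/2$ of its cells each hold less than a $1/(2r)$ fraction of $C$. A bad row contributes at least $\sqrt{k/2}/(2r)$ to the left side. So there are at most $6\sqrt6\,\varepsilon\sqrt k\,d\le d/2$ bad rows.

Every part therefore has at least $dk/4$ cells that each hold at least a $1/(2r)$ fraction of $C$. Hence $C$ is $(\lceil r/8\rceil,1/(2r))$-spread, and Proposition 5 applies. ∎

## 6 Halving Algorithm (HALVE) for Small and Zero Tolerance

We now let $\varepsilon$ depend on $n$ and allow $\varepsilon=0$, reading $1/0$ as $\infty$.

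**Theorem 10.** *Let $V$ be partitioned into $m\ge2$ groups of equal size. For every $\varepsilon\in[0,1]$,*
$$\Omega\big(\min\{m/\varepsilon,\sqrt{mn}\}\big)\le\mathrm{PoF}_\varepsilon\le O\big(\min\{(m/\varepsilon)\log n,\sqrt{mn}\}\big).$$
*In particular, $\mathrm{PoF}_0=\Theta(\sqrt{mn})$. The upper bound is the stretch of a polynomial-time algorithm.*

*Proof.* We use the vector form of the theorem of Beck and Fiala (1981). Given vectors of $\ell_1$-norm at most $\sigma$, one can find in polynomial time signs for which the signed sum has $\ell_\infty$-norm at most $2\sigma$.

HALVE applies this theorem to the group-count vectors of the $\sigma$-atoms of a cluster, where $\sigma\ge1$. This splits the cluster without breaking an atom, and gives each side half of every group up to an error of $\sigma$. A cluster that is not split gets its points as singleton children. Fix $x\neq y$ and put $s=|T[x,y]|\ge2$.

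**Positive tolerance:** Let $K=(6m/\varepsilon)\log n$ and $M_t=n2^{-t}$. While $M_t\ge K$, split every cluster of depth $t$ with $\sigma=M_t/K$.

By induction, each group count at depth $t$ is within $2tM_t/K\le\frac\varepsilon3M_t/m$ of $M_t/m$. Lemma 1 gives fairness, and no split produces a singleton. If $H[x,y]$ has depth $t$, then either $M_t<K$ or $s>M_t/K$. In both cases $|H[x,y]|\le\frac43M_t\le\frac43Ks$.

**Zero tolerance:** Let $K=\sqrt{mn}$. Consider a cluster with exactly $k$ points of each group, of size $M=mk$. Stop if $M\le2K$. Otherwise $k\ge3$, and we split with $\sigma=M/K$. Then, for each group, move uniformly random points from the side with a surplus until the first side has exactly $\lfloor k/2\rfloor$.

Both children are exactly fair, with size between $m$ and $2M/3$. At most $2M/K$ points of a group move, out of at least $k/2$ candidates. So each point moves with probability at most $4m/K$.

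If $H[x,y]$ is not split, or if $x$ and $y$ lie in different atoms of it, then $|H[x,y]|\le Ks$. Otherwise one of them was moved during its split. Therefore
$$\mathbb E|H[x,y]|\le Ks+\sum_{t\ge0}\frac{8m}K\,n\Big(\frac23\Big)^t=Ks+24K\le13Ks.$$

**Lower bound:** Let $N=n/m$ and $g=\lfloor\min\{1/\varepsilon,\sqrt N\}\rfloor$. We show that the price is $\Omega(mg)$. Every nonempty fair set has at least $m/2$ points, so a single positive similarity gives price at least $m/4$. We may thus assume $g\ge8$.

Put $b=\lfloor N/g\rfloor$, so that $b\ge g$ and $N\le2bg$. Take two groups $R$ and $B$. Choose $b$ *hubs* in $R$ and a set $Z$ of $b$ points in $B$. The positive similarities are as follows.

- The other points of $R$ are matched to the points of $B\setminus Z$ by edges of weight 1.
- Each hub is joined to its own $g-1$ matched points of $R$ by edges of weight $1/g$.
- Each pair in $Z$ has weight $g/b^2$.

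Take as clusters the matched pairs, each hub together with its $g-1$ pairs, and $Z$. This shows $\mathrm{OPT}(w)\le2N+2N+N/2\le5N$.

Now partition $V$ into the maximal clusters of size at most $n/128$ in a fair hierarchy. We claim that weight at least $g/5$ crosses this partition.

*Case 1: No part contains more than half of $Z$.* Then at least $b^2/4$ pairs of $Z$ cross, with total weight at least $g/4$.

*Case 2: Some part $C$ contains more than half of $Z$.* This part is fair, so
$$|C\cap R|\le N/64\le bg/32,\qquad|C\cap B|-|C\cap R|\le\varepsilon N/64\le b/32.$$
Suppose $C$ contains $u$ hubs and cuts $v$ matching edges. Then $|C\cap B|-|C\cap R|\ge b/2-u-v$, which gives $u+v\ge15b/32$. Those hubs have $u(g-1)$ distinct neighbors, of which at most $bg/32$ lie in $C$. Hence
$$\operatorname{cut}(C)\ge v+\frac u2-\frac b{32}\ge\frac{13b}{64}\ge\frac g5.$$

The smallest common cluster of each crossing pair has more than $n/128$ points. The price is therefore at least $(n/128)(g/5)/(5N)=mg/3200$. ∎

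## 7 Discussion

For fixed disjoint groups and a fixed tolerance, fairness raises Dasgupta's cost by a factor $\Theta(\log\log n)$ in the worst case. For many overlapping groups, DEAL is optimal in every parameter. Removing the tolerance is much more expensive: two equal groups already have price $\Theta(\sqrt n)$.

Two gaps remain for $m$ disjoint groups of equal size. At fixed tolerance, the coefficient of $\log\log n$ lies between $\Omega(m)$ and $O(m\log m)$. When the tolerance tends to zero more slowly than $\sqrt{m/n}$, our bounds can differ by a factor of up to $O(\log n)$.
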